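\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\rest}{\mathord{\upharpoonright}}
\newcommand{\seqs}{\{0,1\}^{\infty}}
\newcommand{\Cat}{\mathrm{Cat}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{What a Kolmogorov-Loveland Selection\\ Can Leave Behind}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kautz proved that when a recursive, bounded Kolmogorov-Loveland rule is
applied to a Martin-L\"of random sequence, the nonselected bits are random
relative to the selected bits. We show that without boundedness the two can
be the same: there is a total recursive rule for which, on every
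Martin-L\"of random sequence, they agree at all but finitely many places.
Allowing oracles, a given sequence $T$ can be left behind with positive
probability if and only if simple random walk almost surely meets the walk
of $T$ infinitely often. The same criterion governs Borel functions of the
selected bits. We also prove two limits on this phenomenon. If a recursive
rule leaves a set of positions of positive lower density in a random
sequence, the bits there have positive effective dimension relative to the
selected bits. Over an alphabet of four or more letters, the nonselected
sequence equals a given Borel function of the selected one only with
probability zero.
\end{abstract}

\section{Introduction}

Suppose that a random sequence is written on cards lying face down, and that
a player turns the cards over in any order, announcing before each one
whether it is to be removed from the table. The removed cards form a random
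sequence, because each was chosen before it was seen. The cards that stay
were also chosen before they were seen, so it is tempting to think that they
too must be random, and unrelated to the others.

Write $Q^*$ for the selected bits in order of selection, and $N$ for the
nonselected bits in order of position. When the selected positions form a
fixed recursive set, van Lambalgen's theorem \cite{vL} says that $N$ is
random relative to $Q^*$. Kautz \cite{Kautz} extended this to the adaptive
rules that he called {\em bounded}, and his theorem was applied to random
oracles in \cite{KM} and is discussed as a source of independent sequences
in \cite{CZ}. Much has since been learned about what unrestricted
Kolmogorov-Loveland strategies can select or win; examples are Merkle's
theorem that the selection rules are not closed under composition
\cite{Merkle} and the separation of Kolmogorov-Loveland from Martin-L\"of
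randomness by Liu and Meng \cite{LM}. Here we ask what such a rule can
{\em leave behind}. How much control does the player have over $N$?

The closest earlier result that we know is due to Figueira, Miller and Nies
\cite{FMN}. They found an infinite co-r.e.\ set $I$, and random sequences
that stay random however they are altered on $I$. A rule that enumerates the
complement of $I$ and selects those cards can thus leave anything at all from
a specially chosen random sequence. That rule is not adaptive, however, and
so Kautz's conclusion still holds for it with probability one.

We show that the player has nearly complete control, and has it on every
random sequence. One total recursive rule makes $N$ a copy of $Q^*$, apart
from finitely many errors (Corollary \ref{clone}). Another makes $N$ a finite
variant of $010101\ldots$\,. The only thing the player cannot hide is the
number of ones seen, and Theorem \ref{exact} makes this exact. For a Borel
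function $\Phi$, the supremum over all rules of the probability that
$N=\Phi(Q^*)$ is the measure of the set of $X$ for which simple random walk
almost surely meets the walk of $\Phi(X)$ infinitely often.

These rules leave very few cards, and they depend on there being only two
letters. Theorem \ref{density} shows that the sparseness is unavoidable: if a
recursive rule leaves positive lower density in a random sequence, however
small that density is, then $N$ has positive effective dimension relative to
$Q^*$. No recursive bound on the density that tends to zero suffices for this
conclusion (Theorem \ref{sharp}). Theorem \ref{alphabet} shows that over
$q\geq4$ letters, at any density, an infinite $N$ almost surely has positive
effective packing dimension relative to $Q^*$. We do not settle the case
$q=3$.

Splitting a finite word into two equal subsequences is a well studied problem
\cite{APP,HHNT}, but there each letter is seen before it is assigned. Our
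Lemma \ref{stack} resembles the greedy buffer algorithm of \cite{HHNT}, and
Section 4 uses the energy increment idea behind the regularity lemma for
words in \cite{APP}. The finite problem in that section is also related to the
work of Jeong and Pernice \cite{JP} on planted subsequences. Their word and
positions are uniformly random, whereas our word is arbitrary and our
positions are chosen adaptively.

\section{Preliminaries}

We mostly follow the notation of \cite{Kautz}. Positions are numbered from
$0$, $T[i]$ is the bit of $T$ at position $i$, and $T\rest k=T[0..k-1]$. The
prefix relation is $\sqsubseteq$. We write $A/B$ for the bits of $A$ at the
positions in $B$, in increasing order of position. The notation $X=^*Y$ means
that $X$ and $Y$ are infinite and $X[i]=Y[i]$ for all but finitely many $i$.
Probabilities refer to the uniform measure, and $\log$ has base $2$.

{\em Random\/} means Martin-L\"of random. We use Solovay's criterion: if
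$\{\mathcal S_n\}$ is a uniform sequence of $\Sigma^C_1$-classes with
$\sum_n\Pr(\mathcal S_n)<\infty$, then a sequence random relative to $C$ lies
in only finitely many $\mathcal S_n$. Prefix complexity relative to $C$ is
denoted $K^C$. If an oracle is finite, a computation that asks for a missing
bit diverges. The effective dimension and the effective packing dimension of
a binary sequence $X$ relative to $C$ are the lower and upper limits of
$K^C(X\rest k)/k$. See \cite{DH} for these notions, and \cite{Durrett} for
the facts about random walk used below.

\begin{definition}
A {\em rule\/} (Kolmogorov-Loveland place selection) is a pair of partial
functions $F:\{0,1\}^*\to\mathbb N$ and $G:\{0,1\}^*\to\{0,1\}$. Having seen
the values $\xi$ so far, the rule turns the card of $A$ at position $F(\xi)$.
It {\em selects\/} this card if $G(\xi)=1$, and only {\em observes\/} it if
$G(\xi)=0$. It halts if $F$ or $G$ is undefined or the card is already face
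up. We let $Q^*$ be the selected values in order of selection, $B$ the set of
selected positions, and $N=A/\overline B$. The part of $N$ that comes from
positions below $n$ is denoted $N_n$.

The rule is {\em bounded\/} if there is a function $H$, nondecreasing under
extension and unbounded along every infinite run, such that $G(\xi)=1$
exactly when $F(\xi)\geq H(\xi)$.
\end{definition}

A rule is not assumed to be effective unless we say so. If the rule is
partial recursive, $A$ is random, and $Q^*$ is infinite, then $Q^*$ is random
\cite[Theorem 4.2]{Kautz}. If in addition the rule is bounded by a partial
recursive $H$ and $N$ is infinite, then $N$ is random relative to $Q^*$
\cite[Theorem 4.5]{Kautz}.

Our arguments pass through a finite game. A {\em strategy on $n$ cards\/} is
a decision tree that turns some of $n$ independent fair cards, one at a time,
and then stops. Its {\em outcome\/} is the resulting string
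$\alpha\in\{0,1,\perp\}^n$, where $\perp$ marks a card still face down. Its
{\em word\/} $w(\alpha)$ consists of the face-up values read from left to
right. The following lemma says that, given the selected bits, $N_n$ is the
word of a strategy.

\begin{lemma}\label{deal}
Fix a rule and a number $n$. A uniformly distributed $A$ can be generated
together with independent uniform sequences $X,Y,Z$ so that
$Q^*\sqsubseteq X$ and the following holds. For each fixed $X$ and $Y$ there
is a strategy on $n$ cards whose word is $N_n$ when the successive values it
sees are $Z[0],Z[1],\ldots$\,.
\end{lemma}

\begin{proof}
Give each card its value at the moment it is turned. A selected card receives
the next unused bit of $X$, an observed card at a position $\geq n$ the next
unused bit of $Y$, and an observed card below $n$ the next unused bit of $Z$.
The cards below $n$ that are never turned receive the subsequent bits of $Z$,
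from left to right. Any other card that is never turned, say at position $i$,
receives $W[i]$, where $W$ is a fourth independent uniform sequence.

If the rule is cut off after $t$ moves, this procedure gives a uniformly
distributed sequence $A_t$, since the destination of each bit is fixed before
the bit is read. The set of turned cards below $n$ eventually stops growing,
so $A_t$ converges to $A$ at each position. Hence $A$ is uniform.

Now fix $X$ and $Y$. The bits of $Z$ used so far determine the next card below
$n$ to be observed, if there is one, and the strategy turns that card. If
there is none, they determine which cards below $n$ are never turned. The
strategy turns these from left to right and stops.
\end{proof}

\section{Prescribing the Nonselected Bits}

The {\em walk\/} of a string or sequence $T$ is the function $s_T$, where
$s_T(k)$ is the number of ones minus the number of zeros in $T\rest k$. Let
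$S$ be simple random walk, that is, the walk of a sequence of fair coin
tosses. Two walks {\em meet\/} at time $k$ if they have the same value there.
By the Hewitt-Savage zero-one law, the probability that $S$ meets $s_T$
infinitely often is $0$ or $1$.

\begin{definition}
A sequence $T\in\seqs$ is {\em catchable\/} if this probability is $1$.
\end{definition}

\begin{lemma}\label{catch}
Let $T\in\seqs$ and $\psi(k)=\sqrt{2k\ln\ln k}$.
\begin{enumerate}
\item For each $k$, $T$ is catchable if and only if $T[k]T[k+1]\ldots$ is.
In particular, catchability is invariant under $=^*$.
\item $T$ is catchable if $\liminf_k|s_T(k)|/\sqrt k<\infty$. In particular,
every random sequence is catchable.
\item $T$ is catchable if $\limsup_k|s_T(k)|/\psi(k)<1$, and is not catchable
if $\liminf_k|s_T(k)|/\psi(k)>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), condition on the event that the first $k$ tosses spell $T\rest k$,
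and use the zero-one law.

The difference $S-s_T$ takes even values and moves by at most $2$ at each
step. So $T$ is catchable if, almost surely, the difference is infinitely
often positive and infinitely often negative. Under the hypothesis of (ii),
the central limit theorem bounds $\Pr(S(k)>s_T(k))$ away from $0$ for
infinitely many $k$. Thus $S(k)>s_T(k)$ infinitely often with positive
probability, and hence with probability $1$ by the Hewitt-Savage law. The
other sign is symmetric. The walk of a random sequence returns to $0$
infinitely often, because the sequences with no return after a given time
form a null $\Pi^0_1$-class. Part (iii) follows from the law of the iterated
logarithm.
\end{proof}

The construction rests on the fact that a new card can be turned
{\em between\/} two cards that are already face up. Its value cannot be
chosen, but a wrong value can be pushed to the right and saved until it is
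needed. With two letters, all the saved cards have the same value.

\begin{lemma}\label{stack}
From $\tau\in\{0,1\}^m$ one can compute a strategy on $2^m-1$ cards that makes
$m$ moves and has the following property. For each $k\leq m$, if the first $k$
values seen include exactly as many ones as $\tau\rest k$ does, then after
$k$ moves the face-up cards spell $\tau\rest k$.
\end{lemma}

\begin{proof}
After $k$ moves, let $i$ be the length of the longest common prefix of $\tau$
and the face-up word. We maintain the condition that either $i=k$, or the
word is
\[
(\tau\rest i)\,c^{\,k-i},\qquad\mbox{where } c=1-\tau[i].
\]
If $k<m$, turn the middle card of the gap that has exactly $i$ face-up cards
to its left. After $k$ such moves each gap has $2^e-1$ cards for some
$e\geq m-k$, so the move is possible.

Put $c=1-\tau[i]$. If the new card shows $c$, the word becomes
$(\tau\rest i)c^{\,k+1-i}$, as required. Otherwise it becomes
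$(\tau\rest(i+1))c^{\,k-i}$. What follows its longest common prefix with
$\tau$ is a power of $c$, and if this is nonempty then $c$ differs from the
next bit of $\tau$. So the condition is maintained.

If $i<k$, the word has more occurrences of $c$ than $\tau\rest k$ does,
because $\tau[i]\neq c$. Equal counts therefore force $i=k$.
\end{proof}

\begin{theorem}\label{build}
Let $\Phi$ be a functional partial recursive in $C$, and let $0<\epsilon<1$.
There is a total $C$-recursive rule that, on every $A$, turns all the cards
and selects infinitely many of them, in increasing order of position, and
that has the following properties.
\begin{enumerate}
\item If $A$ is random relative to $C$ and $\Phi(Q^*)$ is total and catchable,
then $N=^*\Phi(Q^*)$.
\item For all $A$ outside a class of measure at most $\epsilon$, if
$\Phi(Q^*)$ is total and catchable, then $N=\Phi(Q^*)$.
\end{enumerate}
\end{theorem}

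\begin{proof}
We may take $\epsilon$ to be rational. The rule selects cards until it knows a
long enough piece of the target, and then builds an initial part of that piece
on fresh cards.

\medskip\noindent{\bf Construction.}
At the start of stage $j\geq0$ the face-up cards form an initial segment of
the row. Let $k$ be the number of them that were not selected.
\begin{description}
\item[Search.] Select the first face-down card, and let $t$ be the total
number of cards selected so far. Run $\Phi$ for $t$ steps with the selected
values as oracle. Look for an $m$ with $1\leq m\leq t$ such that bits
$k,\ldots,k+m-1$ of the output have been computed and form a string $\tau$
with
\[
\Pr\bigl(S(i)=s_\tau(i)\mbox{ for some }1\leq i\leq m\bigr)
>1-\epsilon2^{-j-1}.
\]
Repeat this step until there is such an $m$, and take the least one.
\item[Build.] Play the strategy of Lemma \ref{stack} for $\tau$ on the next
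$2^m-1$ cards, observing without selecting. Stop as soon as the cards turned
in this step spell a nonempty prefix of $\tau$. If this has not happened after
$m$ moves, stop and say that the stage {\em fails}.
\item[Clear.] Select the remaining cards among these $2^m-1$, from left to
right.
\end{description}

Each move is computed in finite time. Whether or not every search ends, all
cards are turned, and infinitely many are selected, in increasing order.

Let $\mathcal S_j$ be the class of $A$ on which stage $j$ fails. These are
uniformly $\Sigma^C_1$-classes. The values seen in the building step are fair
tosses independent of the earlier history, so Lemma \ref{stack} gives
$\Pr(\mathcal S_j)\leq\epsilon2^{-j-1}$.

Suppose that $T=\Phi(Q^*)$ is total and catchable. By Lemma \ref{catch}(i),
every search ends. Each stage adds at least one bit to $N$. A stage that does
not fail adds the bits $T[k],T[k+1],\ldots$ at places $k,k+1,\ldots$ of $N$,
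regardless of earlier failures. Now (i) follows from Solovay's criterion, and
(ii) from $\Pr(\bigcup_j\mathcal S_j)\leq\epsilon$.
\end{proof}

\begin{corollary}\label{clone}
Let $\epsilon>0$.
\begin{enumerate}
\item There is a total recursive rule such that $N=^*Q^*$ for every random
$A$, and $\Pr(N=Q^*)\geq1-\epsilon$.
\item For every recursive catchable $T$ there is a total recursive rule such
that $N=^*T$ for every random $A$, and $\Pr(N=T)\geq1-\epsilon$.
\item There is a total recursive rule, bounded by a recursive $H$, such that
$A/B=^*A/\overline B$ for every random $A$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i) let $\Phi$ be the identity. If $A$ is random then $Q^*$ is random, and
hence catchable. For (ii) let $\Phi$ be constant.

For (iii), take the rule $(F,G)$ of (i) and put
\[
H(\xi)=1+\max\{F(\xi'):\xi'\sqsubseteq\xi\mbox{ and }G(\xi')=1\}.
\]
The first move is a selection, so $H$ is total. It is nondecreasing and
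unbounded along every run. A card observed in a building step lies to the
right of all the cards selected before it, so $F(\xi)\geq H(\xi)$ exactly when
$G(\xi)=0$. Thus $(F,1-G)$ is bounded. For this rule $A/B$ is the old $N$, and
$A/\overline B$ is the old $Q^*$.
\end{proof}

In (ii) we may take $T=0101\ldots$, or a sequence of alternating runs of
lengths $1!,2!,3!,\ldots$, which has no limiting frequency. Part (iii) shows
that even for bounded rules, Kautz's theorem depends on listing the selected
bits in the order of selection.

Catchability is also necessary, however powerful the rule may be. In the next
theorem, an equation between $N$ and $\Phi(Q^*)$ includes the assertion that
$Q^*$ is infinite.

\begin{theorem}\label{exact}
Let $\Phi:\seqs\to\seqs$ be Borel. With the supremum taken over all rules,
\[
\sup\Pr\bigl(N=\Phi(Q^*)\bigr)=\Pr\{X:\Phi(X)\mbox{ is catchable}\},
\]
and the same holds with $=^*$ in place of $=$ in the event on the left. In
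particular, some rule has $\Pr(N=T)>0$ if and only if $T$ is catchable.
\end{theorem}

\begin{proof}
Let $p_k(X)$ be the probability that $S$ meets the walk of $\Phi(X)$ at some
time $\geq k$. These are Borel functions, and $\Phi(X)$ fails to be catchable
exactly on the class $\mathcal D=\{X:\lim_kp_k(X)=0\}$.

Fix a rule. In Lemma \ref{deal}, $N_n$ is a rearrangement of $Z\rest|N_n|$. So
if $N_n\sqsubseteq\Phi(X)$, the walks of $Z$ and $\Phi(X)$ meet at time
$|N_n|$. Since $Z$ is independent of $X$,
\[
\Pr\bigl(Q^*\in\mathcal D,\ N_n\sqsubseteq\Phi(Q^*),\ |N_n|\geq k\bigr)
\leq\int_{\mathcal D}p_k(X)\,dX .
\]
If $Q^*\in\mathcal D$ and $N=\Phi(Q^*)$, the event on the left holds for all
large $n$. Applying Fatou's lemma and then letting $k\to\infty$, we get
$\Pr(Q^*\in\mathcal D,\ N=\Phi(Q^*))=0$. The same is true with $=^*$. Indeed,
there are countably many ways to flip a fixed finite set of output bits of
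$\Phi$, and none of them changes $\mathcal D$. Since $Q^*=X$ whenever $Q^*$ is
infinite, we conclude that $\Pr(N=^*\Phi(Q^*))\leq1-\Pr(\mathcal D)$.

Conversely, approximate each class $\{X:\Phi(X)[i]=1\}$ by a clopen class to
within $\epsilon2^{-i-1}$. This gives a continuous $\Psi$ that agrees with
$\Phi$ outside a class of measure at most $\epsilon$. As $\Psi$ is recursive
in some oracle, Theorem \ref{build} applies to it. For the resulting rule
$Q^*$ is always infinite, and hence is uniformly distributed. Therefore
$\Pr(N=\Phi(Q^*))\geq1-\Pr(\mathcal D)-2\epsilon$.
\end{proof}

\section{Nonselected Bits of Positive Density}

Lemma \ref{stack} spends $2^m-1$ cards to leave at most $m$. We now show that
no rule can do the same work while leaving a fixed fraction of the cards.

\begin{theorem}\label{density}
For every $\delta>0$ there is a $c>0$ with the following property. If a rule
partial recursive in $C$ is applied to a sequence $A$ that is random relative
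to $C$, then for all but finitely many $n$,
\[
|N_n|\geq\delta n\quad\Longrightarrow\quad K^{Q^*\oplus C}(N_n)\geq cn .
\]
Consequently, for such a rule and such an $A$, if $\overline B$ has positive
lower density then $N$ has positive effective dimension relative to
$Q^*\oplus C$. If $N$ is recursive in $Q^*\oplus C$, then $\overline B$ has
density zero.
\end{theorem}

The theorem is the effective form of the following finite statement.

\begin{theorem}\label{finite}
For every $\delta>0$ there is a $c>0$ such that for all sufficiently large
$n$, all strings $T$ with $|T|\geq\delta n$, and all strategies on $n$ cards,
\[
\Pr(w(\alpha)=T)\leq2^{-2cn}.
\]
\end{theorem}

The difficulty is that an interval of the row has no fixed part of $T$ to
produce. After seeing its contents, the player can align it with another part
of $T$ by turning more cards to its left, and there are too many alignments
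for a union bound. We will find a scale on which the alignment is nearly
linear, so that a rough description of it is cheap. The rough description
turns out to prescribe the balance of ones and zeros in many intervals more
accurately than the player can control it.

Two lemmas are needed first. One is a direct product inequality, proved by a
standard supermartingale argument (compare \cite{Drucker}).

\begin{lemma}\label{product}
Let $I_1,\ldots,I_t$ be disjoint intervals of positions, and let $E_i$ be a
set of outcomes on $I_i$. Suppose that every strategy played on $I_i$ alone
ends in $E_i$ with probability at most $1/2$. Then for every strategy on the
whole row, the probability that its outcome on $I_i$ lies in $E_i$ for all $i$
is at most $2^{-t}$.
\end{lemma}

\begin{proof}
For a partial assignment $\beta$ on $I_i$, let $v_i(\beta)$ be the largest
probability with which a strategy on $I_i$, starting from $\beta$, can end in
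$E_i$. Then $v_i(\beta)$ is at least the average of $v_i$ over the two results
of turning any further card. A move on the whole row changes at most one
factor of $\prod_iv_i$, so this product is a supermartingale. It starts at a
value at most $2^{-t}$, and it ends at $1$ on the event in question.
\end{proof}

Given an outcome and an interval $I$, let $k(I)$ be the number of face-up cards
in $I$, and let $z(I)$ be the number of ones minus the number of zeros among
them.

\begin{lemma}\label{window}
Let $d\leq1$ be a power of $2$. There are powers of two $\eta\leq1$ and
$\ell_0\geq1$ such that the following holds for every power of two
$\ell\geq\ell_0$, every string $T$, every real $a$ and every $b\in[d,1]$. Let
$E(T,a,b)$ be the set of outcomes $\alpha$ on $\ell$ cards such that
$w(\alpha)$ occurs in $T$, as a contiguous substring, starting at some place
$r$ with
\begin{equation}\label{aligned}
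\bigl|\,r+k([0,x))-(a+bx)\,\bigr|\leq\eta\ell
\qquad\mbox{for }x=0,\ldots,\ell .
\end{equation}
Then every strategy on $\ell$ cards ends in $E(T,a,b)$ with probability at
most $1/2$.
\end{lemma}

\begin{proof}
Let $\theta=\sqrt d/100$, and let $\kappa$ be a power of $2$ with
$18\sqrt\kappa/\theta\leq1/8$. Put $\eta=d\kappa/4$, $\ell_0=1/\kappa$ and
$u=\kappa\ell$. Note that $d\ell\geq50$. Call an outcome {\em calm\/} if
\[
|z([0,x))|\leq\theta\sqrt\ell\quad\mbox{and}\quad
|z([\ell-x,\ell))|\leq\theta\sqrt\ell\qquad\mbox{for all }x\leq u .
\]

\begin{claim}\label{calm}
Under any strategy, the outcome is calm with probability at least $7/8$.
\end{claim}

Given the outcome, the face-down cards are fair. Thus $z(I)$ is the
conditional expectation of a sum of $|I|$ independent signs, and Jensen's
inequality gives $\mathbf E\,z(I)^4\leq3|I|^2$. Write $u=2^e$. The maximum of
$|z(I)|$ over the $2^{e-i}$ dyadic subintervals of $[0,u)$ of length $2^i$
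therefore has expectation at most $(3\cdot2^{e+i})^{1/4}$. Every $[0,x)$ is a
disjoint union of dyadic intervals of distinct lengths, so
\[
\mathbf E\max_{x\leq u}|z([0,x))|\leq\sum_{i=0}^e(3\cdot2^{e+i})^{1/4}
\leq9\sqrt u .
\]
The same bound holds at the right end. By Markov's inequality, calmness fails
with probability at most $18\sqrt\kappa/\theta\leq1/8$. This proves the claim.

\begin{claim}\label{total}
There is a number $z_0$ such that every calm outcome in $E(T,a,b)$ has
$|z([0,\ell))-z_0|\leq2\theta\sqrt\ell$.
\end{claim}

By (\ref{aligned}), an outcome in $E(T,a,b)$ has at least
$bu-2\eta\ell\geq2\eta\ell$ face-up cards among its first $u$ cards, and
likewise among its last $u$. Take two calm outcomes in $E(T,a,b)$, with words
$T[r..v-1]$ and $T[r'..v'-1]$ placed as in (\ref{aligned}). Then $|r-r'|$ and
$|v-v'|$ are at most $2\eta\ell$. If $r\leq r'$, the string $T[r..r'-1]$ is a
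prefix of the first word that comes from its first $u$ cards. Hence
$|s_T(r)-s_T(r')|\leq\theta\sqrt\ell$. The case $r'\leq r$ is symmetric, and in
the same way $|s_T(v)-s_T(v')|\leq\theta\sqrt\ell$. So the totals
$s_T(v)-s_T(r)$ and $s_T(v')-s_T(r')$ differ by at most $2\theta\sqrt\ell$.
This proves the claim.

\medskip
Now let $S$ be the walk of the values in the order in which the strategy sees
them, continued by fresh tosses after it stops. This is a simple random walk,
and $z([0,\ell))=S(k)$, where $k=|w(\alpha)|$. Put
$k_0=\lceil(b-2\eta)\ell\rceil$, so that $k_0\geq d\ell/2$. On $E(T,a,b)$ we
have $k_0\leq k\leq k_0+4\eta\ell$. By Claim \ref{total}, a calm outcome in
$E(T,a,b)$ implies that
\[
\max_{i\leq4\eta\ell}|S(k_0+i)-S(k_0)|>\theta\sqrt\ell
\qquad\mbox{or}\qquad|S(k_0)-z_0|\leq3\theta\sqrt\ell .
\]
By Kolmogorov's maximal inequality, the first event has probability at most
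$4\eta/\theta^2\leq1/8$. The values of $S(k_0)$ have a fixed parity and each
has probability at most $k_0^{-1/2}$, so the second event has probability at
most
\[
(3\theta\sqrt\ell+1)\sqrt{\frac2{d\ell}}\leq\frac{3\sqrt2}{100}+\frac15
<\frac14 .
\]
Together with Claim \ref{calm}, this bounds the probability of $E(T,a,b)$ by
$1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
We may assume $\delta\leq1$. Let $d\leq\delta/4$ be a power of $2$, and take
$\eta$ and $\ell_0$ from Lemma \ref{window}. Choose a power of two $m$ so large
that, with $h=4m/\eta$,
\begin{equation}\label{choice}
md/2\geq2+2\log(h+1).
\end{equation}
Put $J=(2h/d)^2$ and $L_j=m\ell_0h^j$ for $0\leq j\leq J$. All these numbers
depend only on $\delta$. Assume $n\geq L_J$. By adding cards that are never
turned, which at most doubles $n$, we may assume that $L_J$ divides $n$ and
that $|T|\geq2dn$.

Consider an outcome with word $T$, and let $\rho(x)=k([0,x))$. At {\em scale\/}
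$j$, the row is divided into {\em blocks\/} of length $L=L_j$. Call a block
$I=[y,y+L)$ {\em good\/} if $k(I)\geq dL$ and
\begin{equation}\label{straight}
\bigl|\,\rho(y+x)-\rho(y)-xk(I)/L\,\bigr|\leq2L/h
\qquad\mbox{for }x=0,\ldots,L .
\end{equation}

\begin{claim}\label{scale}
At some scale $j$ with $1\leq j\leq J$, at least a fraction $d/2$ of the blocks
are good.
\end{claim}

Let $f$ be the indicator function of the face-up cards, and let $f_j$ be
obtained by averaging $f$ over each block of scale $j$. The differences
$f_{j-1}-f_j$ are orthogonal, and their mean squares add up to at most $1$. So
for some $j$ the mean of $|f_{j-1}-f_j|$ is at most $J^{-1/2}$. Fix this $j$.
The left side of (\ref{straight}) is the absolute value of the sum of $f-f_j$
over $[y,y+x)$. Since $f-f_{j-1}$ sums to zero over each block of scale $j-1$,
it is at most
\[
L/h+\sum_{i\in I}|f_{j-1}(i)-f_j(i)| .
\]
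By Markov's inequality, (\ref{straight}) fails for at most a fraction
$hJ^{-1/2}=d/2$ of the blocks. Since $|T|\geq2dn$, at least a fraction $d$ of
the blocks have $k(I)\geq dL$. This proves the claim.

\medskip
The {\em profile\/} of the outcome consists of the least $j$ as in Claim
\ref{scale}, the set of good blocks at that scale, and two numbers for each
block $I=[y,y+L)$. The first, $a_I$, is $\rho(y)$ rounded down to a multiple of
$L/h$. The second, $b_I$, is $k(I)/L$ rounded up to a multiple of $1/h$. The
first block has $a_I=0$, and each later $a_I$ has at most $h+1$ possible values
once the preceding one is known. So the number of profiles of scale $j$ is at
most
\[
\bigl(2(h+1)^2\bigr)^{n/L}.
\]

Fix a profile, and divide each of its good blocks into $m$ intervals of length
$\ell=L/m$. There are at least $(md/2)(n/L)$ of these intervals. Suppose an
outcome has word $T$ and this profile. On a good block $I=[y,y+L)$ we have
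$b_I\in[d,1]$ and
\[
|\rho(y+x)-(a_I+b_Ix)|\leq4L/h=\eta\ell\qquad\mbox{for }x=0,\ldots,L .
\]
So the outcome on the interval starting at $y+i\ell$ belongs to
$E(T,a_I+b_Ii\ell,b_I)$, with $r=\rho(y+i\ell)$. These sets depend only on $T$
and the profile. By Lemmas \ref{window} and \ref{product}, the probability of
obtaining the word $T$ with this profile is at most $2^{-(md/2)(n/L)}$. Summing
over profiles and using (\ref{choice}), we get
\[
\Pr(w(\alpha)=T)\leq\sum_{j=1}^J2^{-n/L_j}\leq J\,2^{-n/L_J}.
\]
The theorem follows with $c=1/(4L_J)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{density}]
We may assume that $\delta$ is rational. Take the rational $c$ given by Theorem
\ref{finite}. Some care is needed, since one may never be able to verify that
a face-down card will stay unselected. Let $\mathcal S_n$ be the class of $A$
for which there is a moment in the run when
\begin{itemize}
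\item the number $j$ of cards below $n$ selected so far is at most
$(1-\delta)n$, and
\item the word formed by the other $n-j$ cards below $n$ has complexity less
than $cn$ relative to $C$ and the finite string of all values selected so far.
\end{itemize}
These are uniformly $\Sigma^C_1$-classes. If $|N_n|\geq\delta n$ and
$K^{Q^*\oplus C}(N_n)<cn$, then any sufficiently late moment shows that
$A\in\mathcal S_n$.

To estimate the measure, fix $j$ and modify the rule so that it halts instead
of selecting a $(j+1)$st card below $n$. Apply Lemma \ref{deal} to the modified
rule. If $A$ enters $\mathcal S_n$ with this value of $j$, then the word in the
definition of $\mathcal S_n$ is $N_n$ for the modified rule. It has length at
least $\delta n$ and complexity less than $cn$ relative to $X\oplus C$. For
fixed $X$ and $Y$ there are at most $2^{cn}$ such words, and for large $n$ each
has probability at most $2^{-2cn}$. Hence $\Pr(\mathcal S_n)\leq(n+1)2^{-cn}$
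for large $n$, and Solovay's criterion gives the main assertion. The
consequences follow because every prefix of $N$ has the form $N_n$, and
$|N_n|\leq n$.
\end{proof}

The hypothesis of positive density cannot be weakened to any recursive rate of
decay.

\begin{theorem}\label{sharp}
Let $\{\delta_n\}$ be a recursive nonincreasing sequence of rationals with
limit $0$. There is a total recursive rule such that, for every $A$, $N$ is
infinite, $|N_n|\geq\delta_nn$ for all large $n$, and $K(N\rest k)=o(k)$.
\end{theorem}

\begin{proof}
Choose a recursive, nondecreasing, unbounded sequence of positive integers
$m_j$ with $2^{-m_j-1}\geq\delta_j$ for all large $j$. Divide the row into
blocks, block $j$ having $2^{m_j}-1$ cards. In each block carry out a binary
search: observe the middle card, and continue in the right half if it shows $0$
and in the left half if it shows $1$. After $m_j$ moves, select the rest of the
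block.

The block leaves a word $0^a1^{m_j-a}$, which is specified by
$\lceil\log(m_j+1)\rceil$ bits. The number $k$ and a final incomplete word need
only $O(\log k)$ more bits, so $K(N\rest k)=o(k)$. If position $n$ lies in block
$j\geq1$, then $j\leq n\leq j2^{m_j+1}$. For large $j$ this gives
$|N_n|\geq j\geq\delta_jn\geq\delta_nn$.
\end{proof}

\section{Larger Alphabets}

Suppose now that the cards carry independent, uniformly distributed letters
from an alphabet of size $q$. Rules, strategies and Lemma \ref{deal} carry over
unchanged. For $q\geq4$, no amount of room allows the player to prescribe $N$.

\begin{theorem}\label{alphabet}
For each $q\geq4$ there is a constant $\beta_q>\log q-2$ such that the
following hold for every rule.
\begin{enumerate}
\item For every oracle $C$ and almost every $A$, if $N$ is infinite then
\[
\limsup_kK^{Q^*\oplus C}(N\rest k)/k\geq\beta_q .
\]
\item For every Borel function $\Phi$ on infinite sequences,
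$\Pr(N=^*\Phi(Q^*))=0$.
\end{enumerate}
\end{theorem}

We first count the ways in which a strategy can arrive at a given word. The
bound $4^k$ is enough when $q\geq5$. For $q=4$ it must be improved by local
modifications, a device familiar from embedding problems \cite{Grimmett}.

\begin{lemma}\label{trees}
For each $q$ there is a $\mu<4$ such that, for every strategy on any number of
cards and every word $T$ of length $k$,
\[
\Pr(w(\alpha)=T)\leq2(\mu/q)^k .
\]
\end{lemma}

\begin{proof}
A branch of the strategy that turns $k$ cards has probability $q^{-k}$, so it
suffices to count the branches with word $T$. Given such a branch, insert its
positions into a binary search tree in the order in which they are turned, and
label each node with the value seen. The labels, read from left to right, spell
$T$. There are $\Cat_k$ labelled binary trees that spell $T$, where $\Cat_k$ is
the $k$th Catalan number.

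Identify a node with its path from the root. Say that two trees {\em
conflict\/} if some node belongs to both and has different labels in them.
Distinct branches give conflicting trees: at the move where they separate, the
same card is placed at the same node and shows different values. So the number
of branches is at most $\chi(T)$, the least number of classes into which the
trees spelling $T$ can be divided with no conflict inside a class. Classifying
trees by the place of the root in $T$ and by the classes of the two subtrees
gives
\begin{equation}\label{recursion}
\chi(T)\leq\sum_{i=0}^{k-1}\chi(T[0..i-1])\,\chi(T[i+1..k-1]).
\end{equation}

Suppose $|T|\geq2$ and $T$ begins and ends with the same letter. A tree rooted
at the first letter and a tree rooted at the last have only the root in common,
and they do not conflict. Hence $\chi(T)<\Cat_{|T|}$. By (\ref{recursion}), this
strict inequality persists when a letter is added at either end of $T$. It
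therefore holds for every word of length $p=q+1$.

Define $g_0=1$ and $g_k=\sum_{i<k}g_ig_{k-1-i}$, except that $1$ is subtracted
when $k=p$. Then $g_k=\Cat_k$ for $k<p$, $g_p=\Cat_p-1$, and by induction
$\chi(T)\leq g_{|T|}$ for all $T$. Let $P_k(x)=\sum_{i\leq k}g_ix^i$. Since
$\sum_i\Cat_i4^{-i}=2$, we can choose $x$ slightly larger than $1/4$ with
\[
P_{p-1}(x)\leq\frac1{2x}\qquad\mbox{and}\qquad1-x^p\leq\frac1{4x}.
\]
For $k\geq p$ it follows inductively that
\[
P_k(x)\leq1-x^p+xP_{k-1}(x)^2\leq\frac1{2x}.
\]
Thus $g_kx^k\leq2$ for all $k$, and we may take $\mu=1/x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{alphabet}]
Let $\beta_q=\log(q/\mu)$, and let $0<\beta<\beta_q$. For each $X$, at most
$2^{\beta k}$ words have complexity at most $\beta k$ relative to $X\oplus C$.
By Lemmas \ref{deal} and \ref{trees}, for all $n$ and $k_0$,
\[
\Pr\bigl(|N_n|\geq k_0\mbox{ and }K^{Q^*\oplus C}(N_n)\leq\beta|N_n|\bigr)
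\leq2\sum_{k\geq k_0}2^{(\beta-\beta_q)k}.
\]
If $N$ is infinite and the upper limit in (i) is less than $\beta$, this event
holds for all large $n$. By Fatou's lemma, and letting $k_0\to\infty$, that
happens with probability zero. Letting $\beta$ increase to $\beta_q$ along a
sequence gives (i).

In the same way,
\[
\Pr\bigl(|N_n|\geq k_0\mbox{ and }N_n\sqsubseteq\Phi(Q^*)\bigr)
\leq2\sum_{k\geq k_0}(\mu/q)^k ,
\]
so $\Pr(N=\Phi(Q^*))=0$. Applying this to the countably many functions obtained
by overwriting an initial segment of the output of $\Phi$ with a fixed word
gives (ii).
\end{proof}

With three letters, the saved cards in Lemma \ref{stack} need not all be equal,
and the bound proved in Lemma \ref{trees} says nothing. We expect that Theorem
\ref{alphabet} holds for $q=3$ with some $\beta_3>0$, but we have no proof.

\end{document}
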